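\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bn}{\mathbf n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Approximation of arbitrary dynamics by the mean field of quadratic integrate-and-fire neurons with Cauchy noise and bell-shaped heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean-field equations of one inhibitory population of quadratic integrate-and-fire neurons with first-order synapses, Cauchy noise and a symmetric bell-shaped distribution of inputs. For the Cauchy distribution these equations are three-dimensional at every noise intensity. We prove that an arbitrarily small uniform change of this density, which keeps it symmetric and bell-shaped, can make them reproduce any prescribed smooth vector field on a ball. The reproduction holds to any accuracy on an attracting invariant manifold, up to a rescaling of time and additional rotating phases. The same is true near every rational bell-shaped density. The noise intensity and the time constants are arbitrary and fixed. The coupling strength and the center and width of the distribution are tuned, and the width is large. For nonzero noise, a single Baire-generic bell-shaped density serves for all vector fields, in the weaker sense that a macroscopic observable obeys the prescribed equation with a uniformly small error.
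\end{abstract}

\begin{keyword}
Quadratic integrate-and-fire neurons; Mean-field reduction; Quenched heterogeneity; Cauchy noise; Realization of vector fields; Hyperchaos
\end{keyword}
\end{frontmatter}

\section{Introduction}

The activity of a brain area is produced by very many neurons, no two of which are alike. A macroscopic theory has to compress this diversity into a few parameters, and its value depends on whether the discarded details matter. Next-generation neural mass models allow this question to be posed exactly. They rest on the ansatz of Ott and Antonsen (OA)~\cite{OA}, which was carried over to theta neurons~\cite{Luke} and to quadratic integrate-and-fire (QIF) neurons~\cite{MPR}. If the input currents have a Cauchy distribution, an inhibitory QIF population with first-order synapses obeys three ordinary differential equations (ODEs). Their limit cycle describes interneuronal gamma oscillations~\cite{Devalle}.

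Independent Cauchy noise does not enlarge this system, since its intensity is simply added to the width of the distribution~\cite{Clusella,PCP}. Pyragas and Pyragas~\cite{PP} asked whether noise and heterogeneity always act alike. They combined Cauchy noise with $q$-Gaussian and flat distributions and found that oscillations can be switched on either by weakening the noise or by broadening the distribution. The regimes they report are nevertheless the familiar two, an equilibrium and a limit cycle. A systematic comparison of unimodal distributions by Pietras and Montbri\'o~\cite{PM} also found qualitatively similar dynamics, with an exception caused by gap junctions. Macroscopic chaos has been observed in QIF networks with an extra ingredient, such as a second peak in the distribution~\cite{PPbi} or a delay~\cite{Pazo}. Reductions for non-Cauchy heterogeneity~\cite{Klinshov} are now being fitted to measured distributions~\cite{Gast}. It is therefore important to know how much the shape alone can change the dynamics when it remains symmetric and bell-shaped.

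Here we show that, for the mean-field equations of Ref.~\cite{PP}, the bell shape places no bound on the complexity of the dynamics. We fix the noise and the time constants, and tune the coupling and the center and width of the distribution. Then every rational bell-shaped density has arbitrarily small bell-shaped perturbations that approximate any given vector field, up to a time rescaling and additional phases (Theorem~\ref{t1}). They can have any number of coexisting attracting sets, each with any number of positive Lyapunov exponents. To our knowledge, even chaos had not been established for this model with a unimodal distribution. For nonzero noise, one generic density approximates all vector fields in a weaker sense (Theorem~\ref{t2}). The method also applies to the Kuramoto model with a unimodal, not necessarily symmetric, frequency distribution (Theorem~\ref{t3}). There, collective chaos has been reported for three or more peaks~\cite{SG} and for interacting populations~\cite{Bick}.

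Several tools are borrowed. Modifying a distribution on a small scale near a resonance is familiar in plasma physics~\cite{LZ,BMT}. The stability determinant of a partially locked state appears in Refs.~\cite{MS,OW}, and the rescaling of nilpotent singularities in Ref.~\cite{BIR}. Realization of vector fields has been used for parabolic equations~\cite{Polacik}, Lotka--Volterra systems~\cite{KV} and rate networks~\cite{FN}. The main new step is Lemma~\ref{l:stair}. It shows that small steps which respect the monotonicity of the distribution make the collective oscillation degenerate to any order, without creating unstable modes.

Section~\ref{s:model} states the results, and Sec.~\ref{s:red} gives a reduction lemma. In Sec.~\ref{s:env} we derive equations for the envelope of the oscillations, and in Sec.~\ref{s:stair} we construct the steps. Section~\ref{s:real} completes the proof of Theorem~\ref{t1}. Generic distributions and the Kuramoto model are treated in Secs.~\ref{s:gen} and~\ref{s:kur}, and Sec.~\ref{s:con} discusses the scope of the results.

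\section{Model and problem formulation}\label{s:model}

The membrane potentials $V_i$ and the synaptic activation $S$ obey
\begin{equation}
\tau_m\dot V_i=V_i^2+\bar\eta+\Delta\zeta_i-J\tau_mS+\Gamma\xi_i(t),\qquad \tau_s\dot S=-S+R .
\end{equation}
A neuron spikes when $V_i$ reaches $+\infty$ and is reset to $-\infty$. Here $R$ is the mean firing rate, the $\xi_i$ are independent standard Cauchy white noises, and the quenched parameters $\zeta_i$ have density $f$. On the OA manifold, an infinite network is described by~\cite{PP}
\begin{equation}\label{mf}
\begin{aligned}
\tau_m\dot w(t,\zeta)&=i[\bar\eta-i\Gamma+\Delta\zeta-J\tau_mS-w^2],\\
\tau_s\dot S&=-S+\frac1{\pi\tau_m}\Re\int f(\zeta)w(t,\zeta)\,d\zeta ,
\end{aligned}
\end{equation}
where $w$ is holomorphic in the lower half-plane and $\Re w>0$. These equations are our starting point. If $f$ is rational with simple poles $\zeta_l$ in the lower half-plane, the values $W_l=w(t,\zeta_l)$ satisfy the closed system
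\begin{equation}\label{ode}
\begin{aligned}
\tau_m\dot W_l&=i[\bar\eta-i\Gamma+\Delta\zeta_l-J\tau_mS-W_l^2],\\
\tau_s\dot S&=-S+\frac1{\pi\tau_m}\Re\sum_l b_lW_l,
\end{aligned}
\end{equation}
with $b_l=-2\pi i\operatorname{Res}_{\zeta_l}f$. Its phase space is the region $\Re W_l>0$.

We call a rational probability density \emph{bell-shaped} if it is even and $f'<0$ on $(0,\infty)$. Examples are the Cauchy density $g_1=1/[\pi(1+\zeta^2)]$, the $q$-Gaussian densities of Ref.~\cite{PP}, and the flat densities $G_n\propto1/(1+\zeta^{2n})$. We do not normalize the half-width, since it can be absorbed in $\Delta$.

\begin{definition}\label{def}
A \emph{system} is a smooth vector field $Y(x)$ on $U\times\T^k$, with $U\subset\R^d$ open and $k\ge0$, whose components do not depend on the angles $\varphi\in\T^k$. Let $B\subset U$ be compact and $r\ge1$. An ODE \emph{realizes} $Y$ on $B$ with accuracy $(r,\varepsilon)$ if an open part of its phase space has $C^{r+1}$ coordinates $(x,\varphi,y)$, ranging over a neighborhood of $B\times\T^k\times\{0\}$, with two properties. First, $d|y|^2/dt\le-c|y|^2$ for some $c>0$. Second, on the attracting invariant manifold $y=0$,
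\begin{equation}\label{real}
(\dot x,\dot\varphi)=(0,\varpi)+\sigma[Y(x)+e(x,\varphi)],\qquad\|e\|_{C^r}<\varepsilon,
\end{equation}
with constants $\sigma>0$ and $\varpi\in\R^k$. A vector field $X$ on $\R^d$ is realized if $Y=(X,0)$ is realized for some $k$.
\end{definition}

The angles cannot be dispensed with altogether. The stationary firing rate is a nonincreasing function of $S$, so Eqs.~\eqref{ode} have only one equilibrium.

\begin{theorem}\label{t1}
Fix $\tau_m,\tau_s>0$, $\Gamma\ge0$ and a bell-shaped rational density $f_0$. Let $X$ be a smooth vector field on $\R^d$, $B$ a closed ball, $r\ge1$ and $\varepsilon>0$. Then there are $J,\bar\eta,\Delta>0$ and a bell-shaped rational density $f$ with simple poles and
\[
\sup_{\zeta\in\R}|f(\zeta)/f_0(\zeta)-1|<\varepsilon,
\]
such that Eqs.~\eqref{ode} realize $X$ on $B$ with accuracy $(r,\varepsilon)$.
\end{theorem}

\begin{corollary}\label{cor}
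For any $n,n'\ge1$, the density and the parameters in Theorem~\ref{t1} can be chosen so that Eqs.~\eqref{ode} have $n$ disjoint compact attracting sets, on which every orbit has at least $n'$ positive Lyapunov exponents.
\end{corollary}

In Theorem~\ref{t1} the density depends on $X$. To remove this dependence, let $\mathcal B$ be the set of all even probability densities that are nonincreasing on $(0,\infty)$ and have finite norm
\[
\|f\|=\int(1+|\zeta|)^{1/2}|f(\zeta)|\,d\zeta .
\]
This is a complete metric space containing the Cauchy, normal and uniform densities. For $\Gamma>0$, a \emph{state} is a pair $(S,w)$ in which $w$ is holomorphic with positive real part for $\Im\zeta<\Gamma/\Delta$, and $\sup_{\Im\zeta\le0}|w|(1+|\zeta|)^{-1/2}$ is finite. We use this supremum to measure distances between the functions $w$.

\begin{theorem}\label{t2}
Fix $\tau_m,\tau_s,\Gamma>0$. Every $f$ in a dense $G_\delta$ subset of $\mathcal B$ has the following property. Let $X$ be a continuous vector field on a closed ball $B\subset\R^d$, with $d$ arbitrary, and let $\varepsilon>0$. There are $J,\bar\eta,\Delta,\sigma>0$, an open set $\mathcal O$ of states, and an $\R^d$-valued $C^1$ function $x$ of $S$ and finitely many values $w(\zeta_l)$, such that $x(\mathcal O)\supset B$ and every solution of Eqs.~\eqref{mf} starting in $\mathcal O$ satisfies
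\begin{equation}\label{track}
|\sigma^{-1}\dot x-X(x)|<\varepsilon
\end{equation}
for as long as $x$ stays in $B$.
\end{theorem}

The estimate~\eqref{track} is uniform in time. Taking $X$ with many stable equilibria, for example, we see that one generic density has parameter values with any number of coexisting regimes. Each $w(\zeta_l)$ is an average of $w$ with a Lorentzian weight, so it represents the firing rate and mean potential of a weighted subpopulation.

\section{Successive reductions to attracting manifolds}\label{s:red}

Fix a class $\mathcal C$ of ODEs. We call a system \emph{attainable} if members of $\mathcal C$ realize it on every compact set with every accuracy. Attainability is preserved by smooth changes of $x$, multiplication by a positive constant, addition of a constant to $\dot\varphi$, and limits in $C^\infty_{\rm loc}$.

\begin{lemma}\label{l:red}
Suppose that for all small $\delta>0$ an attainable system $Y_\delta$ can be written near $y=0$ as
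\begin{equation}\label{sf}
(\dot x,\dot\varphi)=(0,\nu)+\delta[Z(x,\varphi,y)+o(1)],\qquad\dot y=F(x,y)+o(1),
\end{equation}
where $o(1)\to0$ in $C^\infty_{\rm loc}$ as $\delta\to0$. Here $\varphi$ consists of the old angles of $Y_\delta$ and possibly some new ones, and the change of coordinates does not involve the old angles. Assume that $F(x,0)=0$ and that all eigenvalues of $\partial_yF(x,0)$ have negative real part. Assume also that
\[
Z(x,\varphi,0)-Y(x)=\nu\cdot\partial_\varphi\mathcal G(x,\varphi)
\]
for a smooth $\mathcal G$ independent of the old angles. Then $Y$ is attainable.
\end{lemma}

The last assumption holds, with $Y$ the average of $Z(x,\cdot,0)$, if there is a single new angle and its frequency is nonzero. It also holds if $Z$ is a trigonometric polynomial in new angles with rationally independent frequencies.

\begin{proof}
Replacing $(x,\varphi)$ by $(x,\varphi)-\delta\mathcal G$, we may assume $Z(x,\varphi,0)=Y(x)$. An $x$-dependent linear change of $y$, obtained from the Lyapunov equation, makes the symmetric part of $\partial_yF(x,0)$ negative definite. Both changes preserve the form~\eqref{sf}.

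Fix $B$ and $r$. For each $\delta$, realize $Y_\delta$ by a member of $\mathcal C$ so accurately that the error is absorbed in the terms $o(1)$, now understood in $C^{r+2}$. After a rescaling of time, the flow on its invariant manifold has the form~\eqref{sf}, with $\nu$ replaced by some constant vector $\varpi_\delta$. Outside a neighborhood of $B$, cut off the small terms and interpolate $F$ with $-y$. We may then regard $x$ as a point of a large torus.

In the frame rotating with $\varpi_\delta$, all spatial derivatives of the small terms remain small. Take a sequence $\delta\to0$ along which $\varpi_\delta$ converges modulo $2\pi$. The time-one maps then converge in $C^{r+2}$ to a map that acts isometrically on the compact manifold $y=0$ and contracts the normal direction. By the persistence theorem for normally hyperbolic manifolds~\cite[Theorem~4.1]{HPS}, every sufficiently close map has a $C^{r+2}$-close invariant manifold, which is its maximal invariant set in a fixed neighborhood. We obtain graphs $y=y_\delta(x,\varphi)$ with $y_\delta\to0$ in $C^{r+2}$. By maximality they are invariant under the flow. On them, $(\dot x,\dot\varphi)=(0,\varpi_\delta)+\delta[Y+o(1)]$.

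The velocity of $\tilde y=y-y_\delta$ vanishes at $\tilde y=0$ and has $y$-derivative $\partial_yF+o(1)$. Let $y'$ be the transverse coordinate in the realization of $Y_\delta$. Near the graph,
\[
\frac{d|\tilde y|^2}{dt}\le-c|\tilde y|^2+C|\tilde y||y'|,\qquad\frac{d|y'|^2}{dt}\le-c|y'|^2 .
\]
Hence $(\theta\tilde y,y')$, with $\theta>0$ small, is a transverse coordinate as required in Definition~\ref{def}.
\end{proof}

\section{Envelope equations near the Hopf bifurcation}\label{s:env}

Fix $\tau_m,\tau_s,\Gamma,f_0$ and the bound on $|f/f_0-1|$. Let $\mathcal C$ consist of all Eqs.~\eqref{ode} allowed in Theorem~\ref{t1}. For $\zeta_*>0$ put $L=\sqrt{\Delta\zeta_*}$, $u=\zeta/\zeta_*$ and $I=(\bar\eta-J\tau_mS)/L^2$. Measuring $w$ in units of $L$ and time in units of $\tau_m/L$, we get
\begin{equation}\label{dl}
\dot w=i(u-i\gamma+I-w^2),\qquad\dot I=c-\vartheta I-\int K(u)\Re w\,du,
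\end{equation}
where
\[
\gamma=\frac\Gamma{L^2},\quad\vartheta=\frac{\tau_m}{\tau_sL},\quad c=\frac{\vartheta\bar\eta}{L^2},\quad K(u)=\frac{\vartheta J\zeta_*}{\pi L}f(\zeta_*u).
\]
Let $\Delta\to\infty$, and adjust $\bar\eta$ and $J$ so that $c>0$ and $K$ stay fixed. We see that the ODEs corresponding to Eqs.~\eqref{dl} with $\gamma=\vartheta=0$ are attainable. We work with these in the rest of this section.

For $c=\int_0^\infty K\sqrt u\,du$ there is an equilibrium $I=0$, $w=\sqrt u$, with the root taken in the fourth quadrant. A perturbation $I\propto e^{pt}$ changes $w$ by $iI/(p+2i\sqrt u)$. Therefore the eigenvalues with $\Re p\ge0$ are the zeros of $p+\chi_K(p)$, where
\begin{equation}
\chi_K(p)=\int_0^\infty\frac{2\sqrt u\,K(u)}{p^2+4u}\,du\qquad(\Re p>0).
\end{equation}
By the residue theorem, $\chi_K$ is rational with poles in $\Re p<0$. Moreover $\chi_K(0)>0$, the product $p^2\chi_K(p)$ has a positive limit at infinity, and
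\begin{equation}\label{im}
\Im\chi_K(i\nu)=-\tfrac\pi4\,\nu K(\nu^2/4).
\end{equation}

\begin{lemma}\label{l:hopf}
There is a bell-shaped rational density $f_1$ with simple poles, with $f_1''(0)<0$ and with $\sup|f_1/f_0-1|$ arbitrarily small, and there is $\zeta_*>0$, such that for
\[
K_0(u)=\frac{4f_1(\zeta_*u)}{\pi f_1(\zeta_*)},\qquad\mathcal E(p)=p+\chi_{K_0}(p),\qquad\beta=-i\mathcal E'(2i),
\]
the only zeros of $\mathcal E$ in $\Re p\ge0$ are $\pm2i$, and $\Re\beta\ne0$.
\end{lemma}

\begin{proof}
Multiplying $f_0$ by $1+\theta/(1+\zeta^2)$, with $\theta>0$ small, makes its maximum nondegenerate. A small even perturbation of the denominator then makes the poles simple and keeps the bell shape. Call the result $f$.

The function $\Re\chi_f(i\nu)$ is positive at $\nu=0$ and negative at some $\nu_1>0$. Let $\hat f=f(\cdot/\lambda)$ with $\lambda$ large. Its poles differ from those of $f$, and $\hat f/f$ is bounded. Since $\chi_{\hat f}(p)=\sqrt\lambda\,\chi_f(p/\sqrt\lambda)$, we have $\Re\chi_{\hat f}(i\nu)>0$ on $[0,\nu_1]$. The quotient $\Re\chi_f/\Re\chi_{\hat f}$ has finitely many critical values there. So, for small $\theta>0$ and $f_1\propto f+\theta\hat f$, the function $\Re\chi_{f_1}(i\nu)$ has a simple zero $\nu_*>0$.

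Take $\zeta_*=\nu_*^2/4$. Then $\mathcal E(2i)=0$ by Eq.~\eqref{im}, and $\Re\beta=-\partial_\nu\Re\mathcal E(i\nu)|_{\nu=2}\ne0$. Since $K_0$ decreases on $(0,\infty)$, $\Im\mathcal E(i\nu)$ vanishes only at $\nu=0,\pm2$. Thus $\mathcal E+\theta$ has no imaginary zeros for any $\theta>0$. For large $\theta$ it has no zeros in $\Re p>0$. By continuity of the roots, this remains true for all $\theta\ge0$.
\end{proof}

For the Cauchy density no perturbation is needed. One finds
\[
K_0=8g_1,\qquad\mathcal E=\frac{(p^2+4)(p+2\sqrt2)}{p^2+2\sqrt2\,p+4},\qquad\beta=\sqrt2-2i .
\]

The neurons with $u=1$ fire at the Hopf frequency, and we now modify the distribution near them. Put $s=-K_0'(1)>0$ and
\[
\|h\|_N=\max_{j\le N}\sup_{\omega\in\R}(1+\omega^2)^N|h^{(j)}(\omega)|,
\]
where $N$ is larger than the order of decay of $K_0$. For a real rational $h$ with simple poles $\omega_l$ in the upper half-plane, write $\ell_h(z)=2\pi i\sum_lz_l\operatorname{Res}_{\omega_l}h$.

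\begin{proposition}\label{p:env}
Let $h$ be a real rational function with simple poles, $\|h\|_N<\infty$ and $\sup h'<s$. For every $\mu\in\mathbb C$, the system
\begin{equation}\label{env}
\begin{aligned}
\beta(\dot A+i\Omega A)&=\mu A+\ell_h(z),\qquad\dot\varphi=\Omega,\\
\dot z_l&=i(\omega_l-\Omega)z_l+\tfrac12A(1-z_l^2)
\end{aligned}
\end{equation}
on $A>0$, $|z_l|<1$ is attainable. The first equation determines both real quantities $\dot A$ and $\Omega$.
\end{proposition}

\begin{proof}
Since $\Re\beta\ne0$, we can write $\mu=2\mu_1-i\beta\mu_2$ with real $\mu_1,\mu_2$. Take $c=(1+\delta\mu_1)\int_0^\infty K_0\sqrt u\,du$ and
\begin{equation}\label{Kd}
K(u)=(1+\delta\mu_1)K_0(u)+\delta h\Big(\frac{u-1}\delta-\mu_2\Big)+\delta h\Big(\frac{-u-1}\delta-\mu_2\Big).
\end{equation}
This function is even. On a fixed small neighborhood of $u=1$ we have $K'<0$ for small $\delta$, because $\sup h'<s$. Away from $\pm1$, the last two terms and their first two derivatives are $O(\delta^{2N-1}(1+|u|)^{-2N})$. Together with $K_0''(0)<0$, this gives $K'<0$ on $(0,\infty)$. Also $K/K_0\to1$ uniformly, so $K$ comes from an allowed density.

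At the poles $u=1+\delta(\bar\omega_l+\mu_2)$ we use the variables $\alpha_l=(1-\overline W_l)/(1+\overline W_l)$. With $v_0=I/\delta$, they satisfy exactly
\begin{equation}\label{al}
\dot\alpha_l=2i\alpha_l+\tfrac i2\delta(\omega_l+\mu_2+v_0)(1+\alpha_l)^2 .
\end{equation}
Let $\mathbf v$ consist of $v_0$ and the values $v=(w-\sqrt u)/\delta$ at all other poles. Then $\dot{\mathbf v}=\mathsf L\mathbf v+O(\delta)$. The matrix $\mathsf L$ consists of the linearization at the Hopf point and of the equations $\dot v=-2v+iv_0$ for the poles near $-1$, which do not act back. Let $y$ be the stable coordinates of $\mathsf L$. Let $a$ be the coordinate for the eigenvalue $2i$, normalized by $v_0=a+\bar a$ at $y=0$. At $y=0$ the poles near $-1$ have $\Re v=0$, so there $\Re w=\frac\delta2\Im\omega_l+O(\delta^2)>0$. We are thus inside the phase space.

At order $\delta$, the coordinate $a$ is affected by terms quadratic in $\mathbf v$ and by a force in the equation for $v_0$. At $y=0$ this force is $\delta$ times
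\[
2i\mu_1(a-\bar a)-\Re\ell_h\Big(\frac{1-\alpha}{1+\alpha}\Big)+\text{const}.
\]
The transfer function from the force to $v_0$ is $1/\mathcal E$, so the force enters $\dot a$ with the factor $1/\mathcal E'(2i)$. Put $ia=Ae^{i\varphi}$ and $\alpha_l=z_le^{i\varphi}$. The equations take the form~\eqref{sf} with $x=(A,z)$ and $\nu=2$.

Averaging over $\varphi$ removes the quadratic and constant terms. Of the series $(1-\alpha)/(1+\alpha)=1-2\alpha+\cdots$ it keeps only the linear term. In Eq.~\eqref{al} it keeps $\delta[i(\omega_l+\mu_2)\alpha_l+\frac i2(a+\bar a\alpha_l^2)]$. Writing $\dot\varphi=2+\delta(\mu_2+\Omega)$, we obtain Eqs.~\eqref{env} in the time $\delta t$, and Lemma~\ref{l:red} applies.
\end{proof}

\section{Effect of monotone steps on the collective oscillations}\label{s:stair}

Let $\kappa=\sqrt{1-\omega^2}$, with $\Re\kappa>0$ for $\Im\omega>0$, and let $z_*=\kappa+i\omega$. Writing $\omega$ as the sine of a complex angle shows that $\Re\kappa\ge\Im\omega$ and $|z_*|<1$. We take $\mu=-\ell_h(z_*)$. Then Eqs.~\eqref{env} have the steady solution
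\begin{equation}\label{lock}
A=1,\qquad\Omega=0,\qquad z_l=z_*(\omega_l).
\end{equation}
It describes a periodic rhythm to which the neurons with $|\omega|<1$ are locked.

Consider a perturbation proportional to $e^{pt}$, with $A=1+\xi$. It changes $z$ by $-iz_*(\omega\xi+\Omega)/(p+\kappa)$. For real $p$, let $M_h(p)$ be the real $2\times2$ matrix of the map
\begin{equation}\label{M}
(\xi,\Omega)\mapsto\beta(p\xi+i\Omega)+\ell_h(z_*)\xi+i\ell_h\Big(z_*\frac{\omega\xi+\Omega}{p+\kappa}\Big)\in\mathbb C=\R^2 .
\end{equation}
Continue it analytically in $p$, and put $D_h=\det M_h=\sum_jd_j(h)p^j$. Up to a constant factor, the characteristic polynomial of the $(A,z)$ equations is
\[
D_h(p)\prod_l\big(p+\kappa(\omega_l)\big)\big(p+\overline{\kappa(\omega_l)}\big).
\]

We first study $D_h$ for real $h\in C_c^\infty(-1,1)$, with $\ell_h(\phi)=\int h\phi\,d\omega$, and return to rational $h$ afterwards. With $\beta=\beta_1+i\beta_2$,
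\begin{equation}\label{M2}
M_h(p)=\begin{pmatrix}\beta_1p&-\beta_2\\\beta_2p&\beta_1\end{pmatrix}
+\int h\left[\binom\kappa\omega(1,0)+\frac1{p+\kappa}\binom{-\omega}\kappa(\omega,1)\right]d\omega .
\end{equation}
In particular $D_0=|\beta|^2p$. Write $M_{ij}$ for the entries of $M_h(0)$, and set
\[
\Pi_\pm=\binom{\mp1}0(\pm1,1),\qquad
\Lambda_\pm(h)=\operatorname{tr}[\operatorname{adj}M_h(0)\,\Pi_\pm]=-M_{22}\pm M_{21}.
\]
We call $h$ \emph{admissible} if $\max h'<s$ and $\int|h|\kappa^{-1}d\omega<\varepsilon_0$. The integral in Eq.~\eqref{M2} is then $O(\varepsilon_0)$ on $\Re p\ge0$. We fix $\varepsilon_0$ so small that $|D_h(p)|\ge|\beta|^2|p|/2$ for $|p|\ge1$, $\Re p\ge0$, and that both $\Lambda_+$ and $\Lambda_-$ have the sign of $-\beta_1$. In particular $M_{22}\ne0$.

By Eq.~\eqref{M2}, the differential of $d_j$ with respect to $h$ is integration against a kernel of the form
\begin{equation}\label{ker}
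(-1)^j\Lambda_\pm\kappa^{-j-1}+O(\kappa^{-j}),\qquad\omega\to\pm1 .
\end{equation}
These kernels are linearly independent. So for each $m$ there are $h_1,\dots,h_m\in C_c^\infty(-1,1)$ such that, with $h_\lambda=h+\sum_j\lambda_jh_j$,
\begin{equation}\label{unf}
\lambda\mapsto\big(d_0(h_\lambda),\dots,d_{m-1}(h_\lambda)\big)\quad\text{is a local diffeomorphism at }0 .
\end{equation}

Admissibility bounds $h'$ from above only, so arbitrarily steep downward steps are allowed. Such steps have opposite effects at the two ends of the locked interval. This is why monotonicity is no obstacle.

\begin{lemma}\label{l:stair}
For every $m\ge1$ there is an admissible $h$ such that $D_h$ has a zero of order exactly $m$ at $p=0$ and no other zero in $\Re p\ge0$.
\end{lemma}

\begin{proof}
For $m=1$ take $h=0$. Suppose that $h$ works for $m$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $(-1,1)$ put
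\begin{equation}\label{step}
\tilde h=h_\lambda\pm a\,\kappa^{m-1}\Theta(\kappa/\delta)\Theta(\pm4\omega),\qquad
a=\theta\Big/\!\int_0^1\Theta(\kappa/\delta)\frac{d\kappa}\kappa .
\end{equation}
Here $\theta>0$ is bounded, so $a\to0$ as $\delta\to0$. For either sign, $\pm\kappa^{m-1}\Theta(\kappa/\delta)$ is nonincreasing in $\omega$ where $\pm\omega>0$. The added term is therefore bounded by $a$, and its derivative is at most $4a\max\Theta'$. Hence $\tilde h$ is admissible for small $\lambda$ and $\delta$.

For an analytic function $F$, let $T_jF$ be the result of subtracting the Taylor terms of degree less than $j$ at $p=0$ and dividing by $p^j$. Then
\begin{equation}\label{leib}
\begin{aligned}
T_j\frac1{p+\kappa}&=\frac{(-1)^j}{\kappa^j(p+\kappa)},\\
T_n(FG)&=(T_nF)G+\sum_{j<n}(T_jF)(0)\,T_{n-j}G .
\end{aligned}
\end{equation}
Let $E=M_{\tilde h}-M_{h_\lambda}$. Since $|d\omega|=\kappa\,d\kappa/|\omega|$,
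\[
E(p)=O(a)\pm a\int_0^1\frac{\kappa^m\Theta(\kappa/\delta)}{p+\kappa}[\Pi_\pm+O(\kappa)]\,d\kappa,
\]
where both $O$-terms are independent of $p$. Using $|p+\kappa|\ge\kappa$, we obtain, uniformly on $\Re p\ge0$,
\begin{equation}\label{TE}
\begin{aligned}
&T_jE=O(a)\quad(j<m),\qquad T_mE=O(1),\\
&T_mE(0)=\pm(-1)^m\theta\,\Pi_\pm+O(a),\\
&T_{m+1}E=\pm(-1)^{m+1}\Xi(p)\Pi_\pm+O(1),
\end{aligned}
\end{equation}
where
\[
\Xi(p)=a\int_0^1\frac{\Theta(\kappa/\delta)}{\kappa(p+\kappa)}\,d\kappa .
\]
It follows that
\begin{align*}
d_j(\tilde h)&=d_j(h_\lambda)+O(a)\qquad(j<m),\\
d_m(\tilde h)&=d_m(h_\lambda)\pm(-1)^m\Lambda_\pm(h_\lambda)\,\theta+O(a).
\end{align*}
Because $\Lambda_+\Lambda_->0$, we can choose the sign in Eq.~\eqref{step} so that
\[
\theta_0=\mp(-1)^md_m(h)/\Lambda_\pm(h)>0 .
\]
As $\delta\to0$, the map $(\lambda,\theta)\mapsto(d_0,\dots,d_m)(\tilde h)$ converges uniformly near $(0,\theta_0)$. By~\eqref{unf}, the limit has a nondegenerate zero at that point. By invariance of the Brouwer degree, there are $(\lambda,\theta)\to(0,\theta_0)$ for which $d_0(\tilde h)=\dots=d_m(\tilde h)=0$. We use these values from now on.

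It remains to show that $T_{m+1}D_{\tilde h}=D_{\tilde h}/p^{m+1}$ has no zero on the half-disc $|p|\le1$, $\Re p\ge0$. All $T_jM_{\tilde h}$ with $j\le m$ are uniformly bounded there. Equations~\eqref{leib} and~\eqref{TE} thus give
\[
T_{m+1}D_{\tilde h}=\pm(-1)^{m+1}\Xi(p)\,[\Lambda_\pm(h)+O(|p|)+o(1)]+O(1).
\]
For fixed $p$, the integrand of $\Xi$ stays in one quadrant. Hence, for $|p|\le p_0<1$,
\[
|\Xi(p)|\ge\frac a{2\sqrt2\,p_0}\int_0^{p_0}\Theta(\kappa/\delta)\frac{d\kappa}\kappa
\;\longrightarrow\;\frac{\theta_0}{2\sqrt2\,p_0}\qquad(\delta\to0).
\]
Choosing first $p_0$ and then $\delta$ small, we exclude zeros with $|p|\le p_0$. On the rest of the half-disc, $D_{\tilde h}$ converges uniformly to $D_h$, which has no zero there.
\end{proof}

We also need a nonzero quadratic term. Steady solutions of the $(A,z)$ equations near~\eqref{lock} correspond to zeros of
\[
\mathcal F(A,\Omega)=i\beta\Omega A-\mu A-\ell_h\big(z_*((\omega-\Omega)/A)\big).
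\]
Its Jacobian matrix at $(1,0)$ is $M_h(0)$. When $d_0=0$, the right and left null vectors are $(1,v)$, with $v=-M_{21}/M_{22}$, and $(M_{22},-M_{12})$. Since $z_*'=iz_*/\kappa$ and $z_*''=-\kappa^{-3}$, the projected second derivative along $(1,v)$ is
\begin{equation}\label{q}
q(h)=(M_{22},-M_{12})\cdot\Big[2i\beta v+\ell_h\Big(\frac{(\omega+v)^2}{\kappa^3}-\frac{2i(\omega+v)z_*}\kappa\Big)\Big],
\end{equation}
where the bracket is read as a vector in $\R^2$.

\begin{lemma}\label{l:rat}
For every $m\ge1$ there is $h$ as in Proposition~\ref{p:env} such that $D_h$ has the zeros described in Lemma~\ref{l:stair}, $M_{22}\ne0$ and $q(h)\ne0$. Moreover, \eqref{unf} holds with rational $h_j$ that have finite norm and share a denominator with $h$, this denominator having simple roots.
\end{lemma}

\begin{proof}
Start with $h$ from Lemma~\ref{l:stair}. Small perturbations within a finite-dimensional space that keep $d_0=\dots=d_{m-1}=0$ preserve its conclusion, because they change $T_mD_h$ only slightly on the half-disc.

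The functional $M_{21}=2\int\omega h\,d\omega$ has a bounded nonzero kernel. By Eq.~\eqref{ker}, it is independent of the differentials of the $d_j$. So we can arrange $v\ne0$.

The differential of $q$ has kernel $M_{22}(1\pm v)^2\kappa^{-3}+O(\kappa^{-1})$ as $\omega\to\pm1$, while $\Lambda_\pm=-M_{22}(1\pm v)\ne0$. Suppose this kernel were a linear combination of the kernels~\eqref{ker}. The highest index would be $j=2$, and its coefficient would equal both $-(1+v)$ and $-(1-v)$. This is impossible, so a further small perturbation gives $q\ne0$.

Both definitions of $\ell_h(\phi)$ equal $\lim_{b\downarrow0}\int h(\omega)\phi(\omega+ib)\,d\omega$. Consider the functions $\phi$ occurring in Eqs.~\eqref{M} and~\eqref{q}, and their first $m$ derivatives in $p$. Since $\Re\kappa\ge\Im\omega$, they satisfy $|\phi|\le C[(1+|\omega|^2)/\Im\omega]^j$ for some $j$, uniformly in $\Re p\ge0$. Their $(j+2)$-fold primitives are continuous up to the real axis and grow polynomially. Integration by parts gives $|\ell_h(\phi)|\le C'\|h\|_N$ for large $N$. Thus $q$, and $M_h-M_0$ in $C^m(\{\Re p\ge0\})$, depend smoothly on $h$ in the norm $\|\cdot\|_N$.

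Now $(1+\omega^2)^Nh$ is a smooth periodic function of $2\arctan\omega$. Truncating its Fourier series, we approximate $h$ in $\|\cdot\|_N$ by a real rational function whose denominator is a power of $1+\omega^2$. Replace that denominator by $\prod_j(\omega^2+a_j^2)$, with distinct $a_j$ close to $1$. Approximate the $h_j$ in the same way, with the same denominator. By~\eqref{unf} and the implicit function theorem, a small $\lambda$ restores $d_0=\dots=d_{m-1}=0$. All the other requirements are open conditions.
\end{proof}

\begin{proposition}\label{p:sc}
For every real polynomial $P$ of degree $m\ge2$, the system
\begin{equation}\label{sc}
P(d/dt)\psi=\psi^2,\qquad\dot\varphi=0
\end{equation}
is attainable.
\end{proposition}

\begin{proof}
Rescaling $\psi$, we may take $P$ monic. Use the family $h_\lambda$ of Lemma~\ref{l:rat}, with $\mu=-\ell_{h_\lambda}(z_*)$. Factor $D_{h_\lambda}=P_\lambda U_\lambda$ near $p=0$, with $P_\lambda$ monic, $P_0=p^m$ and $U_0(0)\ne0$. At $\lambda=0$ we have $\partial_\lambda D_{h_\lambda}\equiv U_0\,\partial_\lambda P_\lambda$ modulo $p^m$. By~\eqref{unf}, we can therefore choose $\lambda=O(\delta)$ so that $P_\lambda(p)=\delta^mP(p/\delta)$.

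Since $M_{22}\ne0$, the zero eigenvalue at $\lambda=0$ has a single Jordan block. Choose linear coordinates $(x_1,\dots,x_m,y)$ centered at~\eqref{lock}, depending smoothly on $\lambda$, in which the linear part is the companion matrix of $P_\lambda$ together with a stable block. At $\lambda=0$ the kernel is the $x_1$-axis, and the range consists of the vectors with zero $x_m$-component. So $q\ne0$ says that the coefficient $q'$ of $x_1^2$ in $\dot x_m$ is nonzero.

Substitute $x_j=\delta^{m+j-1}\tilde x_j/q'$ and $y=\delta^{m+1}\tilde y$. The nonlinear terms are $O(\delta^{2m})$, and all except those proportional to $x_1^2$ are $O(\delta^{2m+1})$. Writing $P=p^m+\sum_{j<m}c_jp^j$, we get
\[
\dot{\tilde x}_j=\delta\tilde x_{j+1}+O(\delta^2)\quad(j<m),\qquad
\dot{\tilde x}_m=\delta\Big(\tilde x_1^2-\sum_{j<m}c_j\tilde x_{j+1}\Big)+O(\delta^2).
\]
The equation for $\tilde y$ is linear and stable up to $O(\delta)$, and $\dot\varphi=O(\delta^m)$. Lemma~\ref{l:red} applies.
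\end{proof}

\section{Realization of a prescribed vector field}\label{s:real}

We now encode the components of $x$ in the intensities of spectral lines of $\psi$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb Z^n$, and let
\[
\mathcal N=\{\pm e_j,\ \pm2e_j,\ \pm3e_j,\ \pm e_j\pm e_k\ (j\ne k)\}.
\]
All complex quantities indexed by $\bn\in\mathcal N$ are conjugated when $\bn$ changes sign. We claim that for arbitrary $\mu_\bn$ and $\gamma_\bn$ the equations
\begin{equation}\label{tw}
\dot a_\bn=\mu_\bn a_\bn+\gamma_\bn\sum_{\bn'+\bn''=\bn}a_{\bn'}a_{\bn''}
\end{equation}
are attainable where all $a_j:=a_{e_j}$ are nonzero. The sum is over ordered pairs in $\mathcal N$. The new angles are $\varphi_j=\arg a_j$, and the other coordinates are the $a_\bn e^{-i\bn\cdot\varphi}$. The old angle is at rest and is omitted.

Take $\nu\in\R^n$ with rationally independent components, and a real polynomial $Q$ with all roots in $\Re p<0$. In Eq.~\eqref{sc} put
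\[
P(p)=Q(p)\prod_{\bn\in\mathcal N}(p-p_\bn),\qquad p_\bn=i\bn\cdot\nu+\delta\mu_\bn .
\]
By partial fractions, $\psi/\delta$ is the sum of stable components and of modes $a_\bn$ with
\[
\dot a_\bn=p_\bn a_\bn+\delta(\psi/\delta)^2/P'(p_\bn).
\]
Lemma~\ref{l:red} gives Eqs.~\eqref{tw} with $1/\gamma_\bn=C_\bn Q(i\bn\cdot\nu)$, where $C_\bn=\prod_{\bn'\ne\bn}i(\bn-\bn')\cdot\nu\ne0$. Now take
\[
Q=\theta^{-3}\prod_\bn(p-i\bn\cdot\nu+\theta\xi_\bn)^3,\qquad\Re\xi_\bn>0 .
\]
As $\theta\downarrow0$, $\gamma_\bn\to C_\bn^{-4}\xi_\bn^{-3}$, which is an arbitrary nonzero number. A further limit allows $\gamma_\bn=0$, and the claim follows.

Next, let $\mathsf A$ be a real $n\times n$ matrix with zero diagonal, with symmetric part $\mathsf A^+$ and antisymmetric part $\mathsf A^-$. Let $\mu_j\in\R$ and $\theta_j\in\{0,1\}$. Choose $\mu_{\pm e_j}=\delta\mu_j$, all other $\mu_\bn=-1$, and
\[
\gamma_{e_j}=\frac i2,\qquad\gamma_{e_j\pm e_k}=-\frac{i\delta}2\mathsf A^\pm_{jk},\qquad\gamma_{2e_j}=i\delta\theta_j,\qquad\gamma_{3e_j}=\frac i{4\delta}.
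\]
Write $a_{e_j\pm e_k}=\delta b^\pm_{jk}$, $a_{2e_j}=\delta b_j$ and $a_{3e_j}=c_j$. Sorting the pairs in Eqs.~\eqref{tw} by the parity of the sum of the components of $\bn$, we find
\begin{align*}
\dot a_j&=\delta\Big[\mu_ja_j+i\sum_{k\ne j}(b^+_{jk}\bar a_k+b^-_{jk}a_k)+ib_j\bar a_j+ic_j\bar b_j\Big],\\
\dot b^+_{jk}&=-b^+_{jk}-i\mathsf A^+_{jk}a_ja_k+O(\delta^2),\\
\dot b^-_{jk}&=-b^-_{jk}-i\mathsf A^-_{jk}a_j\bar a_k+O(\delta^2),\\
\dot b_j&=-b_j+i\theta_j(a_j^2+2c_j\bar a_j)+O(\delta^2),\\
\dot c_j&=-c_j+\tfrac i2a_jb_j .
\end{align*}
Put $\rho_j=|a_j|^2$. At $\delta=0$ the fast equations are affine, with eigenvalues $-1$ and $-1\pm i\sqrt{\theta_j\rho_j}$. At their equilibrium, $b_j=i\theta_ja_j^2/(1+\rho_j)$ and $c_j=ia_jb_j/2$. Take as $y$ the deviations from this equilibrium, multiplied by $e^{-i\bn\cdot\varphi}$. Lemma~\ref{l:red} shows that
\begin{equation}\label{net}
\dot\rho_j=2\rho_j\Big[\mu_j+\sum_k\mathsf A_{jk}\rho_k-\theta_j\Phi(\rho_j)\Big],\qquad\dot\varphi=0
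\end{equation}
is attainable, where
\[
\Phi(\rho)=\frac\rho{1+\rho}+\frac{\rho^2}{2(1+\rho)^2}.
\]
We have $\Phi'>0$. The inverse $\Psi:(0,3/2)\to(0,\infty)$ is smooth and unbounded, so it is not a polynomial.

\begin{proof}[Proof of Theorem~\ref{t1}]
Translate $B$ into the positive orthant. In Eqs.~\eqref{net}, write $x_j=\rho_j$ for $j\le d$, and use the index $l$ for the other variables. Take $\mu_j=\theta_j=0$, $\theta_l=1$, $\mathsf A_{lj}=\alpha_{lj}$ and $\mathsf A_{jl}=\delta v_{jl}/2$, with all other entries zero. Require $\mu_l+\alpha_l\cdot x\in(0,3/2)$ on $B$. The $\rho_l$ are fast variables with the stable equilibria $\Psi(\mu_l+\alpha_l\cdot x)$. By Lemma~\ref{l:red}, $(\tilde X,0)$ is attainable near $B$, where
\begin{equation}\label{ridge}
\tilde X_j(x)=x_j\sum_lv_{jl}\Psi(\mu_l+\alpha_l\cdot x).
\end{equation}

These fields are dense in $C^r(B)$, by a standard argument~\cite{Pinkus}. Differentiation with respect to $\alpha$ at $\alpha=0$ shows that the closed span of the functions $\Psi(\mu+\alpha\cdot x)$ contains $\Psi^{(j)}(\mu)$ times every monomial of degree $j$. For each $j$, some $\mu$ has $\Psi^{(j)}(\mu)\ne0$. So the closed span contains all polynomials, and hence the functions $X_j/x_j$. It remains to choose $\tilde X$ close to $X$ and to realize $\tilde X$ accurately enough.
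\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take the suspension flow of a hyperbolic toral automorphism with $n'$ expanding directions. Embed $n$ disjoint copies in a ball as strongly attracting invariant manifolds of a field $X$. Each copy has a trapping neighborhood in which some time-$T$ map strictly preserves and uniformly expands a field of cones around $n'$-dimensional subspaces.

These properties are $C^1$-open, so they hold for a nearby field~\eqref{ridge}. They also hold for its product with the identity of $\T^k$, and rotations of $\T^k$ do not affect them. They therefore hold for the time-$T/\sigma$ map of a sufficiently accurate realization~\eqref{real}. The maximal invariant sets in the trapping neighborhoods are the required attracting sets.
\end{proof}

\section{Neural population with a generic bell-shaped heterogeneity}\label{s:gen}

Now let $\Gamma>0$. The noise provides a bound on $w$ that is uniform in time. Put $\lambda=u-i\gamma$ in Eqs.~\eqref{dl}, and consider
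\begin{equation}\label{ric}
\dot w=i(\lambda+I(t)-w^2),\qquad\Im\lambda<0,\quad|I|\le I_0 .
\end{equation}
We need three facts.

(a) On $\Re w=0$ we have $\Re\dot w>0$, and $w=\infty$ is not stationary. So the time-one M\"obius map sends the closed right half-plane, including $\infty$, into the open one. By weak compactness of the set of inputs, the images lie in one compact set, locally uniformly in $\lambda$. These maps are therefore uniform contractions of the hyperbolic metric. Consequently, an input on $(-\infty,0]$ has exactly one solution with $\Re w>0$ for all $t\le0$. It is the limit of the solutions started from $\sqrt\lambda$ in the remote past, and it is holomorphic in $\lambda$. This is Weyl's limit-point construction.

(b) The variable $\alpha=(\sqrt\lambda-w)/(\sqrt\lambda+w)$ satisfies
\[
\dot\alpha=-2i\sqrt\lambda\,\alpha-\frac{iI}{2\sqrt\lambda}(1+\alpha)^2 .
\]
For $|\alpha|\le1$ this gives $d|\alpha|/dt\le|\lambda|^{-1/2}(2I_0-|\Im\lambda||\alpha|)$. Put $b=\gamma+8I_0$. For $\Im\lambda\le-b$, the discs $|\alpha|\le1/4$ and $|\alpha|\le1/2$ are forward invariant, and in them $|w|\le3|\lambda|^{1/2}$. The solution in (a) lies in the smaller disc. By the Schwarz--Pick lemma, $|w|$ changes at most by the factor $b/\gamma$ on a vertical segment from $\Im\lambda=-b$ to $\Im\lambda=-\gamma$. Hence all states close to a state given by (a) evolve with
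\begin{equation}\label{bd}
|w|\le C(1+|u|)^{1/2},\qquad\Im u\le0,
\end{equation}
where $C$ depends only on $I_0$ and $\gamma$.

(c) Let $u$ be real, and add $\xi I_1(t)$ to the input, with $|I_1|\le1$. For complex $|\xi|<\gamma$, the solution is holomorphic in $\xi$ and has positive real part. So $|\partial_\xi w|\le2\Re w/\gamma$ at $\xi=0$. With Eq.~\eqref{bd}, this makes the firing rate a Lipschitz functional of the input for every density in $\mathcal B$. Picard iteration then gives a unique solution of Eqs.~\eqref{dl} from each of the states in (b), for as long as $|I|<I_0$.

\begin{proof}[Proof of Theorem~\ref{t2}]
Bell-shaped rational densities are dense in $\mathcal B$. Indeed, every element is a limit of finite mixtures of centered uniform densities, and each of these is a limit of rescaled flat densities $G_n$.

Fix a polynomial field $X$ on the unit ball $B$ and $\varepsilon>0$. Modify $X$ outside $B$ so that it points strictly outward on the boundary of $2B$. By Theorem~\ref{t1}, a dense set of $f\in\mathcal B$ realize $X$ on $2B$ with error less than $\varepsilon/2$, and so accurately that the realized field still points outward. Fix such an $f$ and its parameters. Choose $I_0>\max|I|$, with the maximum taken over a closed tube around the manifold $y=0$.

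The backward orbit of $(x_0,0,0)$, $x_0\in B$, stays on this manifold and defines an input on $(-\infty,0]$. Fact (a) gives a corresponding state. By uniqueness, its values at the poles of $f$ are the variables $W_l$ of the orbit. Let $\mathcal O$ be a small neighborhood of these states, and let $x$ be the coordinate from Definition~\ref{def}. Then $x(\mathcal O)\supset B$.

Now replace $f$ by $\tilde f\in\mathcal B$, keeping all parameters, and start a solution in $\mathcal O$. Consider $S$ and the values of $w$ at the poles of $f$. By Eq.~\eqref{bd} and the residue theorem, while they remain in the tube they obey Eqs.~\eqref{ode} for $f$, with an additional force of size $O(\|\tilde f-f\|)$. Hence
\[
\frac{d|y|^2}{dt}\le-c|y|^2+C'|y|\,\|\tilde f-f\|,\qquad
|\sigma^{-1}\dot x-X(x)|\le\frac\varepsilon2+C'\big(|y|+\|\tilde f-f\|\big).
\]
Choose $y_1>0$ small, and shrink $\mathcal O$ so that $|y|<y_1$ on it. For all $\tilde f$ close enough to $f$, the inequality $|y|\le y_1$ persists while $x\in B$, and Eq.~\eqref{track} holds.

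Thus the conclusion for the given $X$ and $\varepsilon$ holds on an open dense subset of $\mathcal B$. Intersect these subsets over all $d$, all polynomial fields with rational coefficients and all rational $\varepsilon>0$. By Baire's theorem the result is a dense $G_\delta$. General balls and continuous fields follow by an affine change of $x$ and polynomial approximation.
\end{proof}

\section{Kuramoto oscillators with a unimodal frequency distribution}\label{s:kur}

Sections~\ref{s:stair} and~\ref{s:real} use only the conclusion of Proposition~\ref{p:env}, with some $s>0$ and $\Re\beta\ne0$. They therefore apply to the OA equations of the Kuramoto model~\cite{OA},
\begin{equation}\label{kur}
\dot z=i\omega z+\tfrac12(H-\bar Hz^2),\qquad H=\mathcal K\int g(\omega)z\,d\omega .
\end{equation}
For rational $g$ with simple poles, these reduce to ODEs for the values of $z$ at the poles in the upper half-plane.

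\begin{theorem}\label{t3}
For $X,B,r,\varepsilon$ as in Theorem~\ref{t1}, there are $\mathcal K>0$ and a unimodal rational density $g$, not necessarily symmetric, with simple poles and $\sup|g/g_1-1|<\varepsilon$, such that these ODEs realize $X$ on $B$ with accuracy $(r,\varepsilon)$.
\end{theorem}

\begin{proof}
Start with $g=(1-\theta)g_1(\omega)+\theta g_1(\omega-1)$, with $\theta>0$ small. Its only critical point is a nondegenerate maximum at $\theta/4+O(\theta^2)$. The incoherent state has the characteristic function
\[
\mathcal E(p)=1-\frac{\mathcal K}2\Big[\frac{1-\theta}{p+1}+\frac\theta{p+1-i}\Big].
\]
For a suitable $\mathcal K=2+O(\theta)$, one zero is $i\nu$ with $\nu=\theta/2+O(\theta^2)$, and the other is near $-1+i$. Thus $s=-\mathcal Kg'(\nu)>0$ and $\beta=\mathcal E'(i\nu)=1+O(\theta)$.

Replace $\mathcal Kg$ by $(1+\delta\mu_1)\mathcal Kg+\delta h((\omega-\nu)/\delta-\mu_2)$. As with Eq.~\eqref{Kd}, this function is unimodal when $\sup h'<s$ and $\delta$ is small. Scale $H$ and the variables at the two old poles by $\delta$. The perturbation adds the force $\delta[\mu_1H+\ell_h(z)]+O(\delta^2)$ to the scaled field, and the transfer function is $1/\mathcal E$. The nonlinear terms at the old poles are $O(\delta^2)$. Write the critical coordinate as $Ae^{i\varphi}$ and the variables at the new poles as $z_le^{i\varphi}$. Lemma~\ref{l:red} gives Eqs.~\eqref{env} with $\mu=\mu_1-i\beta\mu_2$, which is arbitrary. The rest of the proof of Theorem~\ref{t1} is unchanged.
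\end{proof}

\section{Conclusions}\label{s:con}

We have determined how far quenched heterogeneity can depart from Cauchy noise in its effect on one inhibitory QIF population. With Cauchy heterogeneity, noise only moves a parameter of three ODEs. By contrast, arbitrarily small changes of the distribution that keep it symmetric and bell-shaped allow the mean field to approximate any vector field, up to a time rescaling and additional phases. For nonzero noise, a generic bell-shaped distribution does so in the weaker sense of Theorem~\ref{t2}, with only $J$, $\bar\eta$ and $\Delta$ varied. The mechanism lies with the neurons at the two ends of the locked interval. They relax slowly, and small steps in their density control the stability of the rhythm to any order.

The results concern the infinite network on the OA manifold. The prescribed dynamics appears as a weak and slow modulation of the collective oscillation, for a width $\Delta$ much larger than the noise intensity. We have not estimated the parameter windows, the basins of attraction or the network size needed to observe it. The perturbation of the density is small in the uniform sense, but its slope need not be small. We make no claim of complex dynamics for the exact normal, uniform or $q$-Gaussian distributions. What the theorems show is that any bound on the complexity of these networks must use more than symmetry, unimodality and a close uniform fit of the density.

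\end{document}
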